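\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\par\noindent\emph{Proof:} }{\hfill$\blacksquare$\par\medskip}

\title{Charging Regret to Rejections:\\ A Short Analysis of the Sequential Multinomial Logit Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by sellers who display products in tiers and keep adding new ones, Cao and Sun (2019) introduced the sequential multinomial logit (SMNL) bandit and bounded the regret of an optimistic algorithm which must sample every product $M$ times. We give a short, self-contained proof of their bound, for their algorithm and their confidence index. One identity expresses the loss on a customer through the probabilities that she rejects each tier. Each rejection produces a sample, so the losses can be added up by counting. The constant in the bound is absolute when the two tiers have disjoint candidate sets. When the sets overlap it depends on the total valuation of the products, and we show by examples that no absolute constant is then possible. Re-optimizing for every customer restores an absolute constant, by the same proof.
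\end{abstract}

\section{Introduction}
A seller who launches a product has to display it in order to learn whether customers like it, and doing so may take sales away from more profitable products. \citet{cao2019} study this trade-off when products are shown in two tiers, and a customer sees the second tier only after turning down the first. Their main result (Theorem 6.3 in the arXiv version) concerns $K$ products with valuations $v_i$ and profits $r_i$, a horizon $T$, and a requirement to offer every product for $M$ epochs. It states that their algorithm satisfies
\begin{equation}\label{e.main}
Reg(T)\leq CK\log^2(KT)+C\sqrt{TK\log(KT)}+M\sum_{i}v_i(r_{\max}-r_i)
\end{equation}
for some constant $C$.

The difficulty is that the tiers run on different clocks. Each tier is kept until a customer rejects it, so one epoch of the second tier contains a random number of epochs of the first, each of random length. Cao and Sun decompose the regret along these nested epochs. Can this decomposition be avoided?

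We work with one customer at a time. The loss on a customer is at most $q_1\alpha+q_2\beta$, where $q_k$ is the probability that she rejects tier $k$, and $\alpha,\beta$ collect the confidence widths and the cost of forced learning. In expectation, we may therefore pay $\alpha$ or $\beta$ only when the corresponding rejection takes place. These are exactly the moments at which sample counts increase, which makes the total easy to bound.

This paper makes three contributions.
\begin{enumerate}
\item We prove \eqref{e.main}, with explicit constants, from one algebraic identity and one Chernoff bound. The proof needs no nested sums, no distributions of epoch lengths, and no separate analysis of the forced products. It invokes no result from the bandit or assortment literature.
\item We make precise what $C$ depends on. It is absolute for disjoint candidate sets and is $O((1+\sum_iv_i)^2)$ in general. For overlapping candidate sets, we show that \eqref{e.main} is false if $C$ is required to be absolute.
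\item We give two small changes to the algorithm, for which the same proof yields an absolute constant with overlapping sets.
\end{enumerate}

\section{Literature review}
Two lines of research are relevant here. One is assortment optimization under the multinomial logit (MNL) model. Clearing the denominator of the expected profit, as we do in \eqref{e.id}, is a standard device in this area (e.g., \citealp{rusmevichientong2010}). \citet{liu2020} study the offline problem with sequential offerings.

The other is online learning. The epoch-based estimator and the form of the confidence index are due to \citet{agrawal2019}, who obtain the first two terms of \eqref{e.main} for a single tier. Our Lemma~\ref{L.prune} is a variant of their monotonicity lemma, and our last Cauchy--Schwarz step follows theirs. The closest work is \citet{cao2019}, which extends that framework to two tiers. Its arXiv version outlines the proof and defers the details to a supplement, and our comparisons are with that outline. \citet{choi2023} study a contextual model with a cascade of assortments, using different algorithms.

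Two further ideas are borrowed. First, \citet{saha2024} treat ``product $i$ versus no purchase'' as a coin toss and analyze a single-tier algorithm round by round; see also \citet{chen2026}. Their analysis uses confidence bounds for the coins, a conversion to valuations, and a lower bound on the number of comparisons. We need only the one estimate in Lemma~\ref{L.accurate}. Second, exchanging the probability of an observation for its indicator is a known step for bandits with probabilistically triggered arms \citep{wang2017,liu2023}, and it also appears in \citet{saha2024}. Our observation is that the right events for the SMNL model are the rejections of the tiers. They pay for estimation errors, forced learning and failures of the confidence bounds in the same way.

\section{Problem formulation}
We first recall the choice model of \citet{cao2019} and then the seller's objective.

\subsection{Customer's choice}
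There are $K$ products. Product $i$ has an unknown valuation $v_i\in[0,1]$ and a known profit $r_i$, in units such that $0\leq r_i\leq r_{\max}\leq1$, where $r_{\max}=\max_ir_i$. We write $w(S)=\sum_{i\in S}w_i$ for a vector $w$, and $V=\sum_iv_i$.

A customer who is offered $(S_1,S_2)$ starts at the priority tier $S_1$. On reaching tier $k$, she buys $i\in S_k$ with probability $v_i/(1+v(S_k))$ and \emph{rejects} the tier with probability $1/(1+v(S_k))$. She reaches the secondary tier $S_2$ only if she rejects $S_1$.

\subsection{Seller's expected profit}
The value of a tier $S$, with weights $w\geq0$ and a payoff $c$ upon rejection, is
\[
F(S,w,c)=\frac{c+\sum_{i\in S}w_ir_i}{1+w(S)}.
\]
The expected profit of an offering under valuations $w$ is thus
\[
R(S_1,S_2;w)=F\big(S_1,w,F(S_2,w,0)\big)\in[0,r_{\max}].
\]
Given candidate sets $X_1$ and $X_2$, which may overlap, a pair is \emph{feasible} if $S_1\subseteq X_1$ and $S_2\subseteq X_2$. This is the optimization problem as Cao and Sun write it. Their first example suggests the further constraint $S_1\cap S_2=\emptyset$, which we call \emph{exclusivity}. Our theorem holds with or without it.

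\section{Characteristics of the expected profit}
All the properties of $F$ that we need come from clearing its denominator. For every real $\theta$,
\begin{equation}\label{e.id}
(1+w(S))\big(\theta-F(S,w,c)\big)=\theta-c-\sum_{i\in S}w_i(r_i-\theta).
\end{equation}
The right side vanishes at $\theta=F(S,w,c)$. For positive weights this gives the familiar \emph{threshold rule}: the value $\theta$ of a tier increases if we add a product with $r_i>\theta$ or remove one with $r_i<\theta$.

\begin{lemma}[Pruning]\label{L.prune}
If $u\geq v$ on $S$ and $c\geq c'$, then $F(S',u,c)\geq F(S,v,c')$ for some $S'\subseteq S$.
\end{lemma}
\begin{proof}
Let $\theta=F(S,v,c')$ and $S'=\{i\in S:r_i>\theta\}$. Then
$c+\sum_{S'}u_i(r_i-\theta)\geq c'+\sum_Sv_i(r_i-\theta)=\theta$, and \eqref{e.id} gives the claim.
\end{proof}

\begin{lemma}[Comparison]\label{L.compare}
Let $u,w\geq0$ and $H\cap S_2=\emptyset$. Put $q_1=1/(1+w(S_1))$ and $q_2=q_1/(1+w(S_2\cup H))$. Then
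\[
R(S_1,S_2;u)-R(S_1,S_2\cup H;w)\leq q_1\sum_{i\in S_1}|u_i-w_i|+q_2\sum_{i\in S_2}|u_i-w_i|+q_2\sum_{i\in H}w_i(r_{\max}-r_i).
\]
\end{lemma}
\begin{proof}
Let $c=F(S_2,u,0)$, $c'=F(S_2\cup H,w,0)$, $\theta=F(S_1,u,c)$ and $\theta'=F(S_1,w,c')$. By \eqref{e.id}, $c=\sum_{S_2}u_i(r_i-c)$ and $\theta=c+\sum_{S_1}u_i(r_i-\theta)$. Substituting these into \eqref{e.id} for the weights $w$, we get
\begin{align*}
(1+w(S_1))(\theta-\theta')&=c-c'+\sum_{i\in S_1}(u_i-w_i)(r_i-\theta),\\
(1+w(S_2\cup H))(c-c')&=\sum_{i\in S_2}(u_i-w_i)(r_i-c)+\sum_{i\in H}w_i(c-r_i).
\end{align*}
Insert the second line into the first, and use $r_i,c,\theta\in[0,r_{\max}]\subseteq[0,1]$.
\end{proof}

When $w=v$, the coefficient $q_k$ is the probability that a customer offered $(S_1,S_2\cup H)$ rejects tier $k$. The last sum will become the third term of \eqref{e.main}.

\section{Learning the valuations}
In this section we describe the algorithm of Cao and Sun, indexed by customers instead of epochs, and show that its estimates are rarely wrong.

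\subsection{Online setup and learning algorithm}
Customers arrive at times $t=1,\dots,T$. Each product joins $X_1$, $X_2$ or both at its launch time, which may depend on the past. An epoch of tier $k$ ends whenever that tier is rejected. In particular, a \emph{secondary epoch} is a block of consecutive customers that ends with the first one who buys nothing.

Whenever a tier displaying $i$ is rejected, product $i$ receives one \emph{sample}: the number of purchases of $i$ from that tier since its previous sample from that tier, or since its launch. For a tier that is fixed during its epochs, this is the purchase count of the epoch. When customer $t$ arrives, let $T_i(t)$ be the number of samples of $i$ from both tiers, and let $\bar v_i(t)$ be their mean. Let the \emph{age} $a_i(t)$ be the number of rejections of either tier since $i$ was launched, which Cao and Sun denote by $l-l_{i,0}$. Note that $T_i(t)\leq a_i(t)\leq2T$. The confidence index is
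\begin{equation}\label{e.ucb}
u_i^t=\bar v_i(t)+\sqrt{\bar v_i(t)\,b}+b,\qquad\text{where } b=\frac{48\log(Ka_i(t)+1)}{T_i(t)}.
\end{equation}
If $T_i(t)=0$ we set $u_i^t=1$, as in \citet{agrawal2019}. The indices are positive and change only after a rejection.

\begin{algorithm}[ht]
\caption{The SMNL bandit algorithm of \citet{cao2019}, with an integer $M\geq0$}\label{A.main}
For $t=1,\dots,T$:
\begin{enumerate}
\item If $t$ begins a secondary epoch, read $X_1,X_2$ and choose a feasible $(S_1,S_2)$ maximizing $R(S_1,S_2;u^t)$. Set $H=\{i\in(X_1\cup X_2)\setminus(S_1\cup S_2):T_i(t)<M\}$.
\item Otherwise, if customer $t-1$ rejected the priority tier, keep $S_2$ and $H$, and choose $S_1$ to maximize $R(S_1,S_2;u^t)$ subject to $(S_1,S_2)$ being feasible.
\item Offer $(S_1,S_2\cup H)$ and record the customer's choice.
\end{enumerate}
\end{algorithm}

Let $R_t=R(S_1,S_2\cup H;v)$ be the expected profit from customer $t$ given the past. Let $R_t^*=R(S_1^*,S_2^*;v)$ be the optimal profit for the candidate sets last read in Step 1. The regret is
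\[
Reg(T)=E\sum_{t=1}^T(R_t^*-R_t).
\]
Thus the seller and the benchmark choose from the same products, as they do in the argument of Cao and Sun. Section~\ref{ss.variants} covers a benchmark that can use a product as soon as it is launched.

\subsection{Accuracy of the index}
Define $\Lambda=96\log(2KT+1)$ and the decreasing widths
\[
\delta_i(n)=4\sqrt{\frac{v_i\Lambda}{n+1}}+\frac{4\Lambda}{n+1},\qquad n\geq0.
\]
We call $u^t$ \emph{accurate} if $v_i\leq u_i^t\leq v_i+\delta_i(T_i(t))$ for every launched product $i$. These inequalities hold automatically when $T_i(t)=0$.

\begin{lemma}\label{L.accurate}
Under any policy, the expected number of secondary epochs containing a time $t\leq T$ at which $u^t$ is not accurate is at most $5/K^4$.
\end{lemma}
\begin{proof}
Fix $i$ and write $v=v_i$. Suppose that a customer reaches a tier displaying $i$, and either buys $i$ from it or rejects it. Whatever the past and the rest of the display, she buys $i$ with conditional probability $v/(1+v)$. We may therefore read these decisions from two independent sequences of coin tosses, one for each tier, with heads meaning a purchase. The samples of $i$ are the numbers of heads between successive tails. They form initial segments of two independent sequences of i.i.d.\ geometric variables $Y$, with
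\[
\psi(\lambda):=\log Ee^{\lambda Y}=-\log(1+v-ve^\lambda),\qquad \psi(0)=0,\quad\psi'(0)=v.
\]
For $|\lambda|\leq1/6$ we have $e^\lambda\leq1.2$, so $\psi''(\lambda)=v(1+v)e^\lambda/(1+v-ve^\lambda)^2\leq4v$ and $\psi(\lambda)\leq v\lambda+2v\lambda^2$.

Fix an age $a\leq 2T$ and segment lengths $n_1,n_2\geq0$ with $1\leq n:=n_1+n_2\leq a$. Let $\bar v$ be the mean of these $n$ variables, $b=48\log(Ka+1)/n$ and $d=\max\{b,\sqrt{vb}\}$. Chernoff's bound with $\lambda=\pm b/(6d)$ gives
\[
P(|\bar v-v|\geq d)\leq2e^{-n(b/6-b/18)}\leq2(Ka)^{-5}.
\]
Suppose that $|\bar v-v|<d$, and let $u=\bar v+\sqrt{\bar vb}+b$. Since $\bar vb\leq vb+db\leq2d^2$ and $b\leq\Lambda/(n+1)$, we have $u\leq v+4d\leq v+\delta_i(n)$. We also have $u\geq v$. This is clear if $x:=v-\bar v\leq b$. Otherwise $b<x<\sqrt{vb}$, and it follows from $(x-b)^2\leq x^2-xb\leq vb-xb=\bar vb$.

There are at most $2a^2$ choices of $(n_1,n_2)$, so the index of $i$ fails at age $a$ with probability at most $4K^{-5}a^{-3}$. A product has different ages in different secondary epochs. Summing over $i$ and $a$ therefore proves the lemma.
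\end{proof}

We use one sequence per tier because a product may be in both tiers at once. The order in which its samples are completed can then depend on their values.

\section{Regret analysis with minimum learning}
\subsection{The regret bound}
We can now state and prove the main result.

\begin{theorem}[Regret bound for Algorithm~\ref{A.main}]\label{T.main}
Let $\Gamma=1$ if $X_1$ and $X_2$ are always disjoint, and $\Gamma=1+(1+V)^2$ otherwise. Then
\[
Reg(T)\leq\Gamma\Big(8K\Lambda(1+\log 2T)+16\sqrt{\Lambda KT}\Big)+20+M\sum_iv_i(r_{\max}-r_i).
\]
In particular, for $KT\geq2$, the bound \eqref{e.main} holds with $C$ an absolute multiple of $\Gamma$.
\end{theorem}

\begin{proof}
Fix a customer $t$, who is offered $(S_1,S_2\cup H)$. Let $q_k$ be the probability, given the past, that she rejects tier $k$. Then $q_2\geq(1+V)^{-2}\geq1/(4K^2)$. Let $s\leq t$ be the last time Step 1 was run, and let $S_1^s$ be the priority tier chosen then. Put
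\[
\theta=R(S_1,S_2;u^t),\qquad \Delta_1=\sum_{i\in S_1}\delta_i(T_i(t)),\qquad\Delta_2=\sum_{i\in S_1^s\cup S_2}\delta_i(T_i(s)).
\]

\emph{Optimism.} Assume that $u^s$ and $u^t$ are accurate, so that $u_i^s$ and $u_i^t$ both lie in $[v_i,v_i+\delta_i(T_i(s))]$. We claim that
\begin{equation}\label{e.opt}
R_t^*-\theta\leq2(\Gamma-1)q_2\Delta_2.
\end{equation}
For general candidate sets, applying Lemma~\ref{L.prune} to $S_2^*$ and then to $S_1^*$ gives a feasible pair worth at least $R_t^*$ under $u^s$. Hence $R_t^*\leq R(S_1^s,S_2;u^s)$. Since $S_1^s$ remains available in Step 2, $\theta\geq R(S_1^s,S_2;u^t)$. Lemma~\ref{L.compare} with $H=\emptyset$ now gives $R_t^*-\theta\leq2\Delta_2\leq2(1+V)^2q_2\Delta_2$.

For disjoint candidate sets, $S_2$ maximizes $F(\cdot,u^s,0)$ over all subsets of $X_2$. Its value $c_0$ is at least $F(S_2^*,v,0)$ by Lemma~\ref{L.prune}, and $r_i\geq c_0$ on $S_2$ by the threshold rule. The products in $S_2$ have aged but received no sample since time $s$, so $u^t\geq u^s$ on $S_2$. By \eqref{e.id}, $F(S_2,u^t,0)\geq c_0$. Lemma~\ref{L.prune} applied to $S_1^*$ then gives $\theta\geq R_t^*$. This proves \eqref{e.opt}.

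\emph{The loss on one customer.} Let $I=0$ if $u^s$ and $u^t$ are both accurate, and $I=1$ otherwise. Then
\begin{equation}\label{e.one}
R_t^*-R_t\leq q_1\Delta_1+q_2\Big[(2\Gamma-1)\Delta_2+\sum_{i\in H}v_i(r_{\max}-r_i)+4K^2I\Big].
\end{equation}
Indeed, if $I=0$, add \eqref{e.opt} to the bound on $\theta-R_t$ given by Lemma~\ref{L.compare} with $u=u^t$ and $w=v$. If $I=1$, the right side is at least $1$.

\emph{Charging rejections.} Every quantity in \eqref{e.one} is determined before customer $t$ chooses. The expectation of the right side is therefore unchanged if we replace $q_k$ by the indicator that she rejects tier $k$. Make this replacement and sum over $t$. Now $\Delta_1$ is paid only when the priority tier is rejected, and the bracket is paid only at the end of a secondary epoch. Let $N_i\leq2T$ be the final number of samples of $i$, and let $D=\sum_i\sum_{n<N_i}\delta_i(n)$.
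\begin{itemize}
\item When $\Delta_1$ is paid, each product in $S_1$ receives a sample. So each $\delta_i(n)$ is paid at most once, and only for $n<N_i$. The payments of $\Delta_1$ total at most $D$.
\item When $\Delta_2$ is paid, each product in $S_1^s\cup S_2$ has received a sample during $[s,t]$. For the same reason, the payments of $\Delta_2$ total at most $D$.
\item When the term of $i\in H$ is paid, $T_i(s)<M$ and $i$ receives a sample. This happens at most $M$ times.
\item By Lemma~\ref{L.accurate}, the payments of $4K^2I$ total at most $20$ in expectation.
\end{itemize}
Consequently,
\begin{equation}\label{e.sum}
Reg(T)\leq2\Gamma\,E[D]+20+M\sum_iv_i(r_{\max}-r_i).
\end{equation}
Given the past, customer $t$ increases $\sum_iv_iT_i$ by $q_1v(S_1)+q_2v(S_2\cup H)=1-q_2$ in expectation. Hence $E\sum_iv_iN_i\leq T$, and by the Cauchy--Schwarz inequality,
\[
E[D]\leq4K\Lambda(1+\log2T)+8E\sum_i\sqrt{\Lambda v_iN_i}\leq4K\Lambda(1+\log2T)+8\sqrt{\Lambda KT}.
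\]
Substituting this into \eqref{e.sum} gives the theorem.
\end{proof}

\subsection{Variants}\label{ss.variants}
Suppose the benchmark may use a product immediately after its launch, while the algorithm waits for Step 1. Each customer ends the secondary epoch with probability at least $(1+V)^{-2}$, so each launch waits for at most $(1+V)^2$ customers in expectation. The regret grows by at most $K(1+V)^2$, and \eqref{e.main} still holds with $C=O((1+V)^2)$.

The dependence on $V$ arises only because Step 1 may be out of date. It can be removed in either of two ways.

\begin{proposition}\label{P.repair}
For arbitrary candidate sets, Theorem~\ref{T.main} holds with $\Gamma=1$ in each of the following cases.
\begin{enumerate}
\item Step 1 is run for every customer, with or without exclusivity. The benchmark then uses each product from its launch.
\item Exclusivity is not imposed, and Step 2 maximizes $F(S_1,u^t,c_0)$, where $c_0=F(S_2,u^s,0)$ is the value that the secondary tier had when it was chosen.
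\end{enumerate}
\end{proposition}
\begin{proof}
In the first case $s=t$, so the general argument for \eqref{e.opt} gives $R_t^*\leq\theta$. In the second, set $\theta=F(S_1,u^t,c_0)$. Since $S_2$ maximizes $F(\cdot,u^s,0)$ over all subsets of $X_2$, two applications of Lemma~\ref{L.prune} give $R_t^*\leq\theta$. The proof of Lemma~\ref{L.compare} treats the tiers separately, so it applies with $u^t$ on the first tier and $u^s$ on the second. In both cases \eqref{e.one} holds with $\Gamma=1$, and the rest of the proof is unchanged.
\end{proof}

\section{Examples}
We give three examples, which are not needed for the proof above. They show that Algorithm~\ref{A.main} admits no absolute constant in the three settings where our constant depends on $V$. In each, $m$ is a large multiple of $4$, $K=\Theta(m)$, $T=m^2/8$ and $M\leq1$. With an absolute $C$, the right side of \eqref{e.main} would be $O(m^{3/2}\sqrt{\log m})$. We show that the regret is $\Omega(m^2)$.

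A product of type $A$ has $(r,v)=(1,0)$, and product $B$ has $(r,v)=(0.4,0.5)$. All other products have valuation $0.5$.

\paragraph{Example 1 (Overlap without exclusivity)}
Let $M=1$ and $X_2=\{A,B\}$. Let $X_1$ consist of $A$ and $m$ cheap products of profit $0.1$. All products are present at $t=1$, when every index is $1$. The algorithm chooses $S_1=S_2=\{A\}$ and puts all other products in $H$. During the first secondary epoch, a customer buys $B$ with probability at most $1/m$. Thus $R_t\leq0.1+0.4/m$, whereas $R_t^*\geq R(\emptyset,\{B\};v)=2/15$. Afterwards $H$ is empty, so $R_t\leq R_t^*$.

It remains to show that the first secondary epoch is long. By the threshold rule, $A$ stays in $S_1$. After $j$ rejections of the priority tier, its index is $u_A=48\log(Kj+1)/j$. For $j\geq\sqrt m$ we have $R(\{A\},\{A\};u)\leq2u_A<0.1$. Every choice of $S_1$ then has value below $0.1$, so Step 2 puts all cheap products in $S_1$. From then on, each customer ends the secondary epoch with probability at most $4/m^2$. Each of the first $\lceil\sqrt m\rceil$ visits to the secondary tier ends it with probability at most $2/m$. The epoch therefore outlasts the horizon with probability at least $1/2-o(1)$, and $Reg(T)=\Omega(m^2)$.

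\paragraph{Example 2 (Overlap with exclusivity)}
Let $M=0$, so that $R_t\leq R_t^*$ always. Let $X_2=\{B\}\cup Z$, where $Z$ consists of $m$ products of profit $0.3$. The set $X_1$ contains $B$, and gains a new product of type $A$ at the start of each of the first $m$ secondary epochs. The new product has index $1$, so the optimal value in Step 1 is at least $1/2$. By the threshold rule, $B\notin S_1$ and $B\in S_2$. Exclusivity then keeps $B$ out of the priority tier for the whole epoch. During these $m$ epochs $R_t<0.3$, whereas $R_t^*\geq R(\{B\},Z;v)=1/3-o(1)$.

Product $B$ receives one sample in each of these epochs. By the strong law of large numbers, with probability $1-o(1)$ we have $u_B<3$ at the start of all the epochs numbered $m/2+1,\dots,m$ that begin by time $T$. When $u_B<3$, every subset of $X_2$ has value below $0.3$, so $Z\subseteq S_2$. A customer then ends the epoch with probability at most $2/m$. The expected number of such endings is at most $2T/m=m/4$. By Markov's inequality, the first $m$ epochs outlast the horizon with probability at least $1/2-o(1)$. Hence $Reg(T)=\Omega(m^2)$.

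\paragraph{Example 3 (A benchmark with immediate access to launches)}
Let $M=0$. Let $X_1$ contain $m$ products of profit $0.2$, and let $X_2$ contain $m$ other products of profit $0.1$. By the threshold rule all of them are offered, so each customer ends the first secondary epoch with probability at most $4/m^2$. Launch a product of profit $1$ into $X_1$ at $t=2$. The benchmark now earns at least $1/3$ per customer. With probability at least $1/2$, the algorithm does not read the new product within the horizon and earns at most $0.2$ per customer. Again the regret is $\Omega(m^2)$.

\section{Conclusion}
We have proved the regret bound of Cao and Sun by bounding the loss on a single customer and paying for it when a tier is rejected. The argument also locates the one place where overlapping candidate sets matter, namely the optimism of a secondary tier that was chosen some time ago.

Two questions remain. We have not determined the best dependence of $C$ on $V$ for the unmodified algorithm. Also, like the theorem it proves, our analysis is for two tiers. Cao and Sun remark that their result extends to more tiers, and it would be useful to know how the constant must depend on their number.

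\end{document}
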